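# A short proof of the well-posed solvability theorem for differentiable closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonempty closed convex set in a real Banach space $X$. Zheng [*SIAM J. Optim.*, 30 (2020), pp. 490–512] showed that three properties are equivalent: Fréchet differentiability of the support functional of $A$ at the nonzero points of its domain, well-posedness on $A$ of all nonzero continuous linear objectives bounded below on $A$, and well-posedness on $A$ of all continuous convex objectives $f$ with $\inf_A f>\inf_X f$. We give a short self-contained proof. Both nontrivial implications rest on one inequality for a convex function and an affine function on a line segment, and the only outside tool is the Hahn–Banach theorem. With standard facts on weak compactness, the same estimates prove Zheng's companion theorem for continuous sets in reflexive spaces.

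**Key words.** support functional, differentiable convex set, continuous convex set, well-posed solvability

**AMS subject classifications.** 49K40, 90C25, 46N10

## 1. Introduction

Throughout, $X$ is a real Banach space and $A\subset X$ is nonempty, closed, and convex. A convex function $f$ on $X$ determines the problem

$$\mathcal P_A(f)\qquad\qquad \text{minimize } f(x)\quad\text{subject to } x\in A.$$

Its minimizing sequences are the sequences $\{a_n\}\subset A$ with $f(a_n)\to\inf_A f$. We use the terminology of Zheng [12].

**Definition 1.1.** *The problem $\mathcal P_A(f)$ is well-posed solvable if all its minimizing sequences converge in norm. It is $\mathcal{WG}$-well-posed solvable if each of them has a weakly convergent subsequence.*

Write

$$\sigma_A(x^*):=\sup_{x\in A}\langle x^*,x\rangle,\qquad \operatorname{bar}(A):=\{x^*\in X^*\setminus\{0\}:\sigma_A(x^*)<+\infty\}.$$

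The first of the following notions comes from [12], and the second from Gale and Klee [5].

**Definition 1.2.** *The set $A$ is differentiable if $\sigma_A$ is Fréchet differentiable, with derivative in $X^{**}$, at every point of $\operatorname{bar}(A)$. It is continuous if $\sigma_A:X^*\to\mathbb R\cup\{+\infty\}$ is continuous at every nonzero point.*

The main theorem of [12], Theorem 4.4 there, asserts the equivalence of the following:

(i) $A$ is differentiable.

(ii) $\mathcal P_A(u^*)$ is well-posed solvable for every nonzero $u^*\in X^*$ bounded below on $A$.

(iii) $\mathcal P_A(f)$ is well-posed solvable for every continuous convex $f:X\to\mathbb R$ with $\inf_A f>\inf_X f$.

The proof in [12] uses Ekeland's principle, the subdifferential sum rule, a subdifferential criterion for Fréchet differentiability, and weak\* closures of slices in $X^{**}$.

A shorter route can be assembled from classical results. The equivalence (i)⇔(ii) is essentially a case of the duality between strong minima and Fréchet differentiability, due to Šmulian [9] for norms and to Asplund and Rockafellar [1] in general (cf. [10, Lemma 1]). Fenchel duality then gives (ii)⇒(iii). This is the simplest earlier route we know, but the work lies inside the two quoted theorems. The standard proof of the first constructs forcing functions and estimates their conjugates (see [11, Theorem 3.9.1] and its adaptation in [4, Theorem 3.1]). The second requires a nonvertical separating hyperplane in $X\times\mathbb R$.

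We use neither theorem. Our observation is that two steps are instances of the same one-dimensional inequality, Lemma 2.2:

- passing from a convex objective to a linear one;
- controlling the distant points of $A$ when differentiating $\sigma_A$.

As a result, the proof of the main theorem needs no subdifferentials, forcing functions, conjugate calculus, product spaces, or weak topologies. Nor does it need a separate argument that the derivative lies in $X$ or that $\operatorname{bar}(A)$ is open.

The theorem is Zheng's, and the individual devices are classical. Proposition 3.1 is Šmulian's argument. Moving along a segment toward a Slater point is the idea behind Robinson's error bound [7]. It is also used, together with separation from a strict sublevel set, in [12, Proposition 4.1], and a related rescaling along rays occurs in [4]. What we contribute is the reduction of the proof to Lemma 2.2. The gain over the classical route is one of economy and involves no new principle.

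The main theorem is Theorem 4.2 below. Its whole proof consists of Lemma 2.2, Propositions 3.1, 3.2, and 4.1, and the three paragraphs following its statement. The rest of the paper recovers Theorems 4.5, 4.6, 5.6, and 5.7 of [12] from the same estimates.

## 2. Preliminaries

We identify $X$ isometrically with a subspace of $X^{**}$ and write $\langle h,z\rangle:=z(h)$ for $h\in X^*$ and $z\in X^{**}$. Besides this identification, the main theorem uses only the following form of the Hahn–Banach theorem (cf. [11, Theorem 1.1.3]).

**Lemma 2.1.** *If $A$ and $B$ are disjoint nonempty convex subsets of $X$ and one of them has an interior point, then some $x^*\in X^*\setminus\{0\}$ satisfies $\sup_A x^*\le\inf_B x^*$.*

The next lemma is the inequality that we use twice.

**Lemma 2.2.** *Let $\varphi$ be a convex and $\psi$ an affine real function on a segment $[b,x]$, with $\varphi(b)<0\le\varphi(x)$. If $\psi\le0$ wherever $\varphi<0$, then*

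$$\psi(x)\le\frac{\psi(b)}{\varphi(b)}\,\varphi(x).$$

*Proof.* For $s>-\varphi(x)/\varphi(b)$, convexity gives $\varphi\big(\frac{x+sb}{1+s}\big)<0$. Hence $\psi(x)+s\psi(b)\le0$. Let $s$ decrease to $-\varphi(x)/\varphi(b)$. ∎

## 3. Slices and differentiability

To each $x^*\in\operatorname{bar}(A)$ we attach its *gap function*

$$g(x):=\sigma_A(x^*)-\langle x^*,x\rangle\qquad(x\in X).$$

It is affine, and $\inf_A g=0$. The minimizing sequences of $\mathcal P_A(-x^*)$ are the sequences in $A$ along which $g\to0$. For $z\in X^{**}$ and $h\in X^*$, the definition of $\sigma_A$ reads

$$\sigma_A(x^*+h)-\sigma_A(x^*)-\langle h,z\rangle=\sup_{x\in A}\big(\langle h,x-z\rangle-g(x)\big).\tag{3.1}$$

**Proposition 3.1.** *If $\sigma_A$ has Fréchet derivative $z\in X^{**}$ at $x^*\in\operatorname{bar}(A)$, then $\|a_n-z\|\to0$ whenever $\{a_n\}\subset A$ and $g(a_n)\to0$.*

*Proof.* Given $\varepsilon>0$, choose $\delta>0$ so that the left side of (3.1) is at most $\varepsilon\delta$ for $\|h\|\le\delta$. Taking the supremum over these $h$ gives $\delta\|a_n-z\|-g(a_n)\le\varepsilon\delta$. Thus $\limsup_n\|a_n-z\|\le\varepsilon$. ∎

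**Proposition 3.2.** *Let $x^*\in\operatorname{bar}(A)$, let $a\in A$ satisfy $g(a)=0$, and let $r,\eta>0$. Suppose that $\|x-a\|\le r$ on the slice $\{x\in A:g(x)<\eta\}$. Then*

$$0\le\sigma_A(x^*+h)-\sigma_A(x^*)-\langle h,a\rangle\le r\|h\|\qquad\text{whenever }\|h\|\le\eta/r.$$

*Proof.* Use (3.1) with $z=a$. The point $x=a$ gives the lower bound. Each point of the slice contributes at most $r\|h\|$ to the supremum.

If $x\in A$ lies outside the slice, apply Lemma 2.2 on $[a,x]\subset A$ to $\varphi=g-\eta$ and $\psi=\|\cdot-a\|-r$, which is affine on this segment. The result is $\|x-a\|\le(r/\eta)g(x)$. Hence $\langle h,x-a\rangle-g(x)\le0$ for $\|h\|\le\eta/r$. ∎

## 4. Main results

As in [12], put $\mathfrak L(X|A):=-\operatorname{bar}(A)$, and let $\mathfrak C(X|A)$ be the class of continuous convex $f:X\to\mathbb R$ with $\inf_A f>\inf_X f$.

**Proposition 4.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex with $\inf_X f<\lambda:=\inf_A f<+\infty$. Suppose that $A$ or $B:=\{x\in X:f(x)<\lambda\}$ has an interior point. Then there is $x^*\in\operatorname{bar}(A)$ whose gap function is nonpositive on $B$ and satisfies*

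$$g(x)\le\frac{g(b)}{f(b)-\lambda}\,\big(f(x)-\lambda\big)\qquad\text{whenever } f(b)<\lambda\le f(x)<+\infty.\tag{4.1}$$

*In particular, $g(a_n)\to0$ for every minimizing sequence $\{a_n\}$ of $\mathcal P_A(f)$.*

*Proof.* The set $B$ is nonempty, convex, and disjoint from $A$. Lemma 2.1 provides $x^*\in\operatorname{bar}(A)$ with $g\le0$ on $B$. Now (4.1) is Lemma 2.2 with $\varphi=f-\lambda$ and $\psi=g$. For the last assertion, fix $b\in B$, take $x=a_n$, and recall that $g\ge0$ on $A$. ∎

**Theorem 4.2** ([12, Theorem 4.4]). *For a nonempty closed convex set $A$ in a Banach space $X$, the following are equivalent:*

(i) *$A$ is differentiable.*

(ii) *$\mathcal P_A(u^*)$ is well-posed solvable for all $u^*\in\mathfrak L(X|A)$.*

(iii) *$\mathcal P_A(f)$ is well-posed solvable for all $f\in\mathfrak C(X|A)$.*

*Proof.* (i)⇒(iii). For $f\in\mathfrak C(X|A)$ the set $B$ is open, so Proposition 4.1 supplies a functional $x^*$. By Proposition 3.1, every minimizing sequence of $\mathcal P_A(f)$ converges in the norm of $X^{**}$ to the derivative of $\sigma_A$ at $x^*$. It is therefore Cauchy in $X$ and converges there.

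(iii)⇒(ii). A nonzero linear functional has infimum $-\infty$ on $X$, so $\mathfrak L(X|A)\subset\mathfrak C(X|A)$.

(ii)⇒(i). Let $x^*\in\operatorname{bar}(A)$, and let $a$ be the limit of a minimizing sequence of $\mathcal P_A(-x^*)$. Then $a\in A$ and $g(a)=0$. Given $\varepsilon>0$, some slice $\{x\in A:g(x)<\eta\}$ with $\eta>0$ lies within distance $\varepsilon$ of $a$. Otherwise there would be $x_n\in A$ with $g(x_n)<1/n$ and $\|x_n-a\|>\varepsilon$, and $x_1,a,x_2,a,\dots$ would be a divergent minimizing sequence. Proposition 3.2 with $r=\varepsilon$ now shows that $a$ is the Fréchet derivative of $\sigma_A$ at $x^*$. ∎

The condition $\inf_A f>\inf_X f$ cannot be replaced by $\inf_A f>-\infty$, as $A=[0,1]\subset\mathbb R$ and $f=0$ show.

For continuous sets we need three more standard facts. Weakly bounded sets are bounded. Closed convex sets are weakly closed. In a reflexive space, bounded closed convex sets are weakly compact and bounded sequences have weakly convergent subsequences. The link between continuity, openness of $\operatorname{bar}(A)$, and bounded slices goes back to [8] and [2].

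**Theorem 4.3** ([12, Theorem 4.5]). *For a nonempty closed convex set $A$ in a reflexive Banach space $X$, the following are equivalent:*

(i) *$\operatorname{bar}(A)$ is open.*

(ii) *$A$ is continuous.*

(iii) *$\mathcal P_A(u^*)$ is $\mathcal{WG}$-well-posed solvable for all $u^*\in\mathfrak L(X|A)$.*

(iv) *$\mathcal P_A(f)$ is $\mathcal{WG}$-well-posed solvable for all $f\in\mathfrak C(X|A)$.*

(v) *For all $f\in\mathfrak C(X|A)$, the solution set $S$ of $\mathcal P_A(f)$ is nonempty and weakly compact, and each minimizing sequence lies eventually in $S+W$ for every weak neighborhood $W$ of $0$.*

*Proof.* The implications (ii)⇒(i) and (iv)⇒(iii) are immediate.

(i)⇒(iv). Take $x^*$ from Proposition 4.1, and let $\{a_n\}$ be a minimizing sequence. Given $u^*\in X^*$, choose $t>0$ with $x^*\pm tu^*\in\operatorname{bar}(A)$. By (3.1) with $z=0$,

$$\pm t\langle u^*,a_n\rangle\le\sigma_A(x^*\pm tu^*)-\sigma_A(x^*)+g(a_n).$$

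So $\{a_n\}$ is weakly bounded, hence bounded, and has a weakly convergent subsequence.

(iii)⇒(ii). Let $x^*\in\operatorname{bar}(A)$. A weak subsequential limit $a$ of a minimizing sequence of $\mathcal P_A(-x^*)$ satisfies $a\in A$ and $g(a)=0$. Some slice is bounded, since otherwise a minimizing sequence would have norms tending to infinity. By Proposition 3.2, $\sigma_A$ is continuous at $x^*$. At points where $\sigma_A=+\infty$, continuity follows from lower semicontinuity.

(iv)⇒(v). As $A$ and the sublevel sets of $f$ are weakly closed, weak limits of minimizing sequences belong to $S$. Thus $S\ne\emptyset$. Every sequence in $S$ is minimizing and so has a bounded subsequence. Hence the closed convex set $S$ is bounded, and therefore weakly compact. If infinitely many terms of a minimizing sequence lay outside $S+W$, a subsequence of those terms would converge weakly to some $s\in S$ and would enter $s+W$, a contradiction.

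(v)⇒(iv). Taking $W=\{x:|\langle u^*,x\rangle|<1\}$ for each $u^*\in X^*$ shows that minimizing sequences are weakly bounded. Conclude as in (i)⇒(iv). ∎

**Corollary 4.4.** *Suppose that $\operatorname{int}(A)\neq\emptyset$. Then in Theorem 4.2(iii) and, for reflexive $X$, in Theorem 4.3(iv), the class $\mathfrak C(X|A)$ may be enlarged to all lower semicontinuous convex $f:X\to\mathbb R\cup\{+\infty\}$ with $\inf_X f<\inf_A f<+\infty$.*

*Proof.* In proving those two statements from (i), we used continuity of $f$ only to give $B$ an interior point. Proposition 4.1 applies equally when $A$ has one. ∎

The assertion about Theorem 4.3 is [12, Theorem 4.6].

## 5. Objectives with a differentiable or continuous conjugate

Following Ernst, Théra, and Zălinescu [3], Zheng also considered conditions on the objective instead of the set. Let $f^*(u^*):=\sup_{x\in X}(\langle u^*,x\rangle-f(x))$. We use the fact that a proper lower semicontinuous convex function on a Banach space is continuous on the interior of its domain [6, Proposition 3.3]. The next lemma is a case of Fenchel duality, which we derive from (4.1).

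**Lemma 5.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and convex, with $A\cap\operatorname{int}(\operatorname{dom}f)\ne\emptyset$ and $\lambda:=\inf_A f>-\infty$. Then some $u^*\in\operatorname{dom}f^*$ satisfies $f^*(u^*)+\lambda\le\langle u^*,x\rangle$ for all $x\in A$.*

*Proof.* If $\lambda=\inf_X f$, take $u^*=0$. Otherwise $B=\{f<\lambda\}$ is nonempty. Choose an open ball $U$, centered at a point $a\in A$, on which $f$ is bounded above. For $b\in B$ and small $t>0$, convexity gives $(1-t)b+tU\subset B$. Thus Proposition 4.1 applies. Put

$$M:=\inf_{b\in B}\frac{g(b)}{f(b)-\lambda}\ge0.$$

Then $g\le M(f-\lambda)$ on $\operatorname{dom}f$. This holds on $B$ by the definition of $M$, and elsewhere by (4.1). Since $g$ is nonconstant and $g(a)\ge0$, it is positive somewhere in $U$, so $M>0$. For $u^*:=-x^*/M$ and $x\in A$ we obtain

$$f^*(u^*)+\lambda\le-\sigma_A(x^*)/M\le\langle u^*,x\rangle.\qquad∎$$

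**Theorem 5.2** ([12, Theorems 5.6 and 5.7]). *Let $f$ and $A$ satisfy the hypotheses of Lemma 5.1.*

(i) *If $f^*$ is Fréchet differentiable at each point of $\operatorname{dom}f^*$, then $\mathcal P_A(f)$ is well-posed solvable.*

(ii) *If $X$ is reflexive and $f^*:X^*\to\mathbb R\cup\{+\infty\}$ is continuous at each point of $\operatorname{dom}f^*$, then $\mathcal P_A(f)$ is $\mathcal{WG}$-well-posed solvable.*

*Proof.* Take $u^*$ from Lemma 5.1 and set $G(x):=f(x)+f^*(u^*)-\langle u^*,x\rangle$. On $A$ we have $0\le G\le f-\lambda$, so $G(a_n)\to0$ along any minimizing sequence. The analogue of (3.1) is

$$f^*(u^*+h)-f^*(u^*)-\langle h,z\rangle=\sup_{x\in\operatorname{dom}f}\big(\langle h,x-z\rangle-G(x)\big).$$

For (i), let $z$ be the derivative of $f^*$ at $u^*$. Given $\varepsilon>0$, choose $\delta>0$ so that the left side is at most $\varepsilon\delta$ for $\|h\|\le\delta$. Then $\|a_n-z\|\le\varepsilon+G(a_n)/\delta$. So $\{a_n\}$ converges in $X^{**}$, and hence in $X$.

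For (ii), let $z=0$, and choose $\delta>0$ so that the left side is at most $1$ for $\|h\|\le\delta$. Then $\delta\|a_n\|\le1+G(a_n)$. So $\{a_n\}$ is bounded and has a weakly convergent subsequence. ∎
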